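# The Exact Cost of Local Estimation Beyond Walk-Summability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gauss-Markov random field (GMRF) is walk-summable when its absolute partial correlation matrix has spectral radius below one. This note determines the cost of giving up that condition when means are estimated locally. We consider finite fields in which this radius is at most $a$ and the partial correlation matrix has no eigenvalue above $r$, where $0<r<\min(1,a)$. Each site knows the matrix and estimates its mean by reading entries of the input vector, possibly adaptively and at random. The root-mean-square error over sites must be at most $\varepsilon$ relative to the input. For fixed $a,r$ and $\varepsilon\to0$, the worst-case number of entries needed per site is (i) $\Theta(\varepsilon^{-2})$ if $a<1$, (ii) $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$ if $a=1$, and (iii) $\Theta(\varepsilon^{-\gamma}\log(1/\varepsilon))$ if $a>1$, where

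$$\gamma=\pi\Big/\arccos\frac{(a-1)(a+r)}{(a+1)(a-r)}>2 .$$

Sampling a reweighted walk-sum attains these rates. The lower bounds come from Cartesian powers of Kneser graphs with equal negative interactions. For $a>1$, every exponent below $\gamma$ is already forced by fields of size polynomial in $1/\varepsilon$ and, separately, by fields of bounded degree.

## 1 Introduction

Let a GMRF on $n$ sites have density proportional to $\exp\{-\frac12x'Jx+h'x\}$. We scale the variables so that $J=I-R$, where $R$ is the symmetric, zero-diagonal matrix of partial correlations. The covariance is $P=J^{-1}$, and the *input* $h$ determines the mean $\mu=Ph$. Write $\bar R$ for the entrywise absolute value of $R$, $\varrho$ for spectral radius, and $\rho(w)$ for the product of the partial correlations along a walk $w$.

Johnson [Joh02] showed that the sums of $\rho(w)$ over all walks between given sites converge absolutely exactly when $\varrho(\bar R)<1$. He called such fields *walk-summable*, expressed their means as walk-sums, and proposed inference by simulating a Markov chain on the sites.¹ We ask how far that proposal extends beyond $\varrho(\bar R)<1$, and whether any other local method does better.

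**Definition 1** *For $0<r<\min(1,a)$, let $\mathcal F(a,r)$ be the class of finite GMRFs with $\varrho(\bar R)\le a$ and $\lambda_{\max}(R)\le r$.*

The second condition says that $\|P\|\le1/(1-r)$. Every regular finite GMRF lies in one of these classes. For a field in $\mathcal F(a,r)$, the spectrum of $R$ lies in $K\equiv[-a,r]$.

**Definition 2** *An $N$-probe estimator for $R$ gives each site $s$ a measurable procedure which reads at most $N$ entries of $h$ and returns $\hat\mu_s$. The procedures may be randomized, adaptive and nonlinear, and may depend on $R$ in any way. The estimator has error at most $\varepsilon$ if*

$$E\|\hat\mu-\mu\|_2^2\le\varepsilon^2\|h\|_2^2\quad\text{for all }h\in\mathbb R^n .$$

*Let $N(\varepsilon)$ be the least $N$ for which every field in $\mathcal F(a,r)$ has such an estimator.*

For $a>1$, define $\psi\in(0,\pi/2)$ and $\gamma>2$ by

$$\cos\psi=\frac{(a-1)(a+r)}{(a+1)(a-r)},\qquad \gamma=\frac\pi\psi. \tag{1}$$

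Our main result (Proposition 5) is that, as $\varepsilon\to0$,

$$N(\varepsilon)=\begin{cases}\Theta(\varepsilon^{-2}),&a<1,\\ \Theta(\varepsilon^{-2}\log^2(1/\varepsilon)),&a=1,\\ \Theta(\varepsilon^{-\gamma}\log(1/\varepsilon)),&a>1.\end{cases} \tag{2}$$

Implied constants may depend on $a$ and $r$ throughout. Thus a class admits the Monte Carlo rate exactly when all its members are walk-summable. Beyond that point the cost remains independent of $n$, but its exponent rises. For example, $a=1.4$ and $r=0.7$ give $\gamma=3$, although the condition number of $J$ is at most $8$. These are worst-case statements, and a particular non-walk-summable field may be much easier.

Sampling the Neumann series goes back to von Neumann and Ulam [FL50]. That scheme breaks down when $\varrho(\bar R)>1$ [JML13], but this says nothing about other algorithms. Resumming the series by analytic continuation before sampling it is also an old idea [Sab91].

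The closest lower bound is due to Andoni, Krauthgamer and Pogrow [AKP19], from whom we take the convention of charging only for probes of the input. They give a local solver for well-conditioned diagonally dominant systems. They also construct a sparse positive definite system in which one distinguished coordinate needs $n^{\Omega(1)}$ probes for error $\|\mu\|_\infty/5$. The later local solvers in [WW23, FLP25, KWY25] assume diagonal dominance or a form of $\ell_1$-contractivity.

Montanaro and Shao [MS24] study one entry of a matrix function, charging for queries to the matrix. They give random-walk algorithms based on polynomial approximation, together with a lower bound exponential in the approximate degree. Their upper and lower exponents do not match. To our knowledge, the exponent in (2) has not previously been determined for any $a>1$.

¹ Walk-sum analysis is developed in [MJW06, CJW08]. Global methods for non-walk-summable fields include diagonal loading [JBD09] and path-sums [GCTJ16].

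## 2 Characterization of Reweighted Walk Sums

This section solves a problem in one variable which will turn out to govern $N(\varepsilon)$.

### 2.1 Weights

Let $f(y)=1/(1-y)$, so that $P=f(R)$. For a real polynomial $q(y)=\sum_lc_ly^l$, the entry $q(R)_{st}$ is a walk-sum in which each walk of length $l$ is multiplied by $c_l$.

**Definition 3** *The* weight *of $q$ is $\|q\|_a\equiv\sum_l|c_l|a^l$. With $\|\cdot\|_K$ denoting the maximum modulus on $K$, let*

$$W(\varepsilon)\equiv\inf\{\|q\|_a:\|f-q\|_K\le\varepsilon\}.$$

The weight is a submultiplicative norm, and it bounds $|q|$ on the complex disc $|z|\le a$.

### 2.2 Extrapolation from the Spectrum

Put $\kappa=(a-r)/(a+r)$. On the strip $0\le\operatorname{Re}\zeta\le\pi/2$ define

$$z(\zeta)=a\,\frac{1-\kappa\cos\zeta}{1+\kappa\cos\zeta}.$$

Since $\operatorname{Re}\cos\zeta\ge0$ there, we have $|z(\zeta)|\le a$. The left edge maps into $K$. On the right edge,

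$$z(\pi/2+i\xi)=ae^{i\alpha(\xi)},\qquad\alpha(\xi)=2\arctan(\kappa\sinh\xi). \tag{3}$$

Each point $z$ of the open disc has a preimage with real part $\frac\pi2\tau(z)$, where

$$\tau(z)=\frac2\pi\operatorname{Re}\arccos\frac{a-z}{\kappa(a+z)}\in[0,1).$$

The function $\tau$ is continuous. If $a>1$, then $z(\psi)=1$ and $\tau(1)=2/\gamma$.

**Lemma 1** *Every polynomial $g$ satisfies $|g(z)|\le\|g\|_K^{1-\tau(z)}\|g\|_a^{\tau(z)}$ for $|z|<a$.*

*Proof.* Apply Hadamard's three-lines theorem to the bounded analytic function $g(z(\zeta))$.² □

² Polyanskiy, Suresh and Wu [PSW17] use this theorem in a similar way to obtain exponents for population recovery.

### 2.3 Least-Weight Walk Sums

**Proposition 1** *As $\varepsilon\to0$:*

*(i) if $a<1$, then $W(\varepsilon)-1=\Theta(1)$;*

*(ii) if $a=1$, then $W(\varepsilon)=\Theta(\log(1/\varepsilon))$;*

*(iii) if $a>1$, then $W(\varepsilon)=\Theta\big(\varepsilon^{1-\gamma/2}\sqrt{\log(1/\varepsilon)}\big)$.*

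*The upper bounds are attained with degree $O(\log^2(1/\varepsilon))$.*

*Proof.* In the lower bounds, $q$ denotes any polynomial with $\|f-q\|_K\le\varepsilon$. The polynomial $g=1-(1-z)q$ then satisfies

$$g(1)=1,\qquad\|g\|_K\le(1+a)\varepsilon,\qquad\|g\|_a\le1+(1+a)\|q\|_a. \tag{4}$$

*Case (i).* The Taylor polynomials of $f$ converge geometrically on $K$ and have weight at most $1/(1-a)$. Conversely, $\|q\|_a\ge q(r)\ge1/(1-r)-\varepsilon$.

*Case (ii).* The polynomial $\frac12\sum_{j<L}(\frac{1+y}2)^j$ has weight $L/2$ and error at most $(\frac{1+r}2)^L/(1-r)$. This gives the upper bound.

For the lower bound we may assume $\|q\|_a\le\log(1/\varepsilon)$. On the circle $|z|=1/2$, the function $\tau$ is bounded away from $1$. Lemma 1 therefore gives $|g|\le\varepsilon^c$ on that circle, for a fixed $c>0$ and all small $\varepsilon$. Cauchy's estimate for $f-q=g/(1-z)$ yields $|1-c_l|\le2^{l+1}\varepsilon^c$. Hence $c_l\ge1/2$ for every $l\le c\log_2(1/\varepsilon)-2$.

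*Case (iii), upper bound.* Let $T$ be large and put $G(x)=\cosh(T\arccos x)$ for $\operatorname{Re}x>0$. Across the cut $[1,\infty)$ the arccosine only changes sign, so $G$ is analytic on this half-plane. It is real on the positive axis. It satisfies $|G|\le e^{T\pi/2}$ on the half-plane and $|G|\le1$ on $[1,\infty)$. Set

$$b=a(1+1/T),\qquad x(z)=\frac{(b-z)(b+r)}{(b+z)(b-r)} .$$

The map $x$ sends $|z|<b$ onto the half-plane and sends $K$ into $[1,\infty)$. By (1), $\arccos x(1)=\psi+O(1/T)$, so $G(x(1))=\Theta(e^{T\psi})$. The function

$$\tilde q(z)=\frac{1-G(x(z))/G(x(1))}{1-z}=\sum_lc_lz^l$$

is analytic in $|z|<b$ and has real coefficients. It satisfies $\|f-\tilde q\|_K=O(e^{-T\psi})$, and $|\tilde q|=O(e^{T(\pi/2-\psi)})$ for $a\le|z|<b$. Parseval's identity gives the same bound for $(\sum c_l^2b^{2l})^{1/2}$. By Cauchy-Schwarz,

$$\sum_{l\ge L}|c_l|a^l=O\big(\sqrt T\,e^{T(\pi/2-\psi)}(1+1/T)^{-L}\big).$$

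Taking $L=0$ bounds the weight. Taking $L=\lceil4T^2\rceil$ shows that truncation at this degree adds an error $o(e^{-T\psi})$. Now choose $T=\psi^{-1}\log(1/\varepsilon)+O(1)$.

*Case (iii), lower bound.* Lemma 1 gives the power of $\varepsilon$, but the logarithm needs a finer argument. Let

$$\Omega(\zeta)=e^{\zeta^2}\cos\zeta\,\big(|1-2\kappa^2|+\kappa^2\cos^2\zeta\big).$$

Then $\Omega(\psi)>0$, and $\Omega$ decays rapidly at both ends of the strip. Integrate

$$g(z(\zeta))\,\Omega(\zeta)\,e^{-T(\zeta-\psi)}/(\zeta-\psi)$$

around the strip. The residue at $\psi$ is $\Omega(\psi)$. We use (4) on the left edge. On the right edge we expand $g$ in powers and use (3). This gives

$$\Omega(\psi)\le C_1\varepsilon e^{T\psi}+e^{-T(\pi/2-\psi)}\|g\|_a\sup_{l\ge0}|I_l|, \tag{5}$$

where $C_1$ does not depend on $T$ and

$$I_l=\int_{\mathbb R}A(\xi)e^{i(l\alpha(\xi)-T\xi)}\,d\xi,\qquad A(\xi)=\frac{\Omega(\pi/2+i\xi)}{\pi/2-\psi+i\xi}.$$

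We claim that $|I_l|=O(T^{-1/2})$ uniformly in $l$. The derivative $\alpha'$ is positive and bounded, and

$$\alpha''(\xi)=\frac{2\kappa\sinh\xi\,(1-2\kappa^2-\kappa^2\sinh^2\xi)}{(1+\kappa^2\sinh^2\xi)^2}.$$

So the line splits into at most four intervals on which $\alpha'$ is monotone. Since $\cos(\pi/2+i\xi)=-i\sinh\xi$, the choice of $\Omega$ ensures $|A|\le C_2|\alpha''|$.

Let $Z=\{\xi:|l\alpha'(\xi)-T|\le\sqrt T\}$. If $Z$ is nonempty, then $l\ge(T-\sqrt T)/\max\alpha'$, and

$$\int_Z|A|\le C_2\int_Z|\alpha''|\le8C_2\sqrt T/l=O(T^{-1/2}).$$

The complement of $Z$ splits into at most eight intervals. On each, the derivative of the phase is monotone and has modulus at least $\sqrt T$. Van der Corput's lemma [Ste93, Ch. VIII] bounds the integral over such an interval by an absolute constant times $T^{-1/2}(\sup|A|+\int|A'|)$. This proves the claim.

Choose $T$ so that $C_1\varepsilon e^{T\psi}=\Omega(\psi)/2$. Then (5) gives $\|g\|_a\ge c\sqrt T\,e^{T(\pi/2-\psi)}$ for a fixed $c>0$, and (4) completes the proof. □

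## 3 Subclasses of Extremal GMRFs

We now construct fields on which every estimator must, in effect, supply a polynomial of small weight. The construction rests on a family of covariances for a random input.

**Definition 4** *A* test family *for $R$ is a family of matrices $C_y$, $y\in K$, such that:*

*(i) each $C_y$ is positive semidefinite with unit diagonal;*

*(ii) each entry $C_y(s,t)$ is a polynomial in $y$ of weight at most one;*

*(iii) the* response *$F(y)\equiv(C_yP)_{ss}$ does not depend on $s$.*

By (ii), the entries stay bounded on the whole disc $|y|\le a$. We want the response nevertheless to imitate $f$, whose pole lies inside that disc when $a>1$.

In this section $r/a$ is rational, and we write $r/a=k/(m-k)$ with $m>2k$. The *Kneser graph* has the $k$-subsets of $\{1,\dots,m\}$ as vertices, two being adjacent when they are disjoint. Its degree is $d=\binom{m-k}k$ and its least eigenvalue is $-dk/(m-k)$ [Lov79]. Let $R_0$ be $-a/d$ times its adjacency matrix. Then $R_0$ has spectrum in $K$ and absolute row sums $a$. For $r/a=1/2$ we may take a triangle.

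**Lemma 2** *There are positive semidefinite matrices $U,V$ with unit diagonal such that $R_0U=rU$ and $R_0V=-aV$. With $p=(y+a)/(a+r)$, they can be chosen so that $D_y\equiv pU+(1-p)V$ has entries*

$$D_y(s,t)=\frac{|s\cap t|}k-\Big(1-\frac{|s\cap t|}k\Big)\frac ya . \tag{6}$$

*In particular, each entry has weight one, and $D_y$ is positive semidefinite for $y\in K$.*

*Proof.* Let $V$ be the all-ones matrix, and put $u_i(s)=\mathbf 1\{i\in s\}-k/m$. A random neighbor of $s$ contains $i$ with probability $\mathbf 1\{i\notin s\}\,k/(m-k)$. It follows that $R_0u_i=ru_i$. Take

$$U=\frac{\sum_iu_iu_i'}{k(1-k/m)},\qquad\text{so that}\qquad U(s,t)=\frac{|s\cap t|/k-k/m}{1-k/m}.$$

Substituting $k/m=r/(a+r)$ gives (6). □

**Definition 5** *The $B$-th* Kneser power *is the field on $B$-tuples of $k$-subsets with*

$$R=\frac1B\sum_{j=1}^BI^{\otimes(j-1)}\otimes R_0\otimes I^{\otimes(B-j)} .$$

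This field has $\binom mk^B$ sites, degree $Bd$, absolute row sums $a$ and spectrum in $K$. It therefore lies in $\mathcal F(a,r)$. Below, $e_s$ denotes the unit vector at site $s$.

**Proposition 2** *The $B$-th Kneser power has a test family with entries of degree at most $B$ whose response is the Bernstein polynomial $f_B$ of $f$ on $K$. This response satisfies*

$$\mathcal Lf_B=1,\qquad\text{where}\quad\mathcal Lq\equiv(1-y)q+\frac{(y+a)(y-r)}B\,\frac{dq}{dy}. \tag{7}$$

*Moreover, for every site $s$, integer $l\ge1$ and $\theta>0$,*

$$\|R^le_s\|_2^2\le\theta^{2l}+2a^{2l}e^{-B\theta^2/(2a^2)}. \tag{8}$$

*Proof.* Take $C_y=D_y^{\otimes B}$. Conditions (i) and (ii) of Definition 4 follow from Lemma 2. Expand $C_y$ into tensor products of $U$ and $V$. A product with $j$ factors $U$ has unit diagonal, and $R$ multiplies it by $y_j=-a+(a+r)j/B$. Hence

$$(C_yP)_{ss}=\sum_{j=0}^Bb_j(y)f(y_j)=f_B(y),\qquad b_j=\binom Bjp^j(1-p)^{B-j}.$$

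Differentiation gives $\mathcal Lb_j=(1-y_j)b_j$, so $\mathcal Lf_B=\sum_jb_j=1$.

The spectral measure of $R$ at $e_s$ is the law of an average $Y$ of $B$ independent variables with values in $K$. They have mean zero because $R_0$ has zero diagonal. Since $\|R^le_s\|_2^2=EY^{2l}$, Hoeffding's inequality gives (8). □

To bound the degree, we replace the Cartesian product by finite approximations of a free product.³

**Proposition 3** *For each integer $\Delta>\max(1,4a^2)$ there are polynomials $A_\Delta,\tilde A_\Delta$ of degree at most one with the following properties. For every $L\ge2$ there is a field in $\mathcal F(a,r)$, of degree at most $\Delta\,m!$ and with absolute row sums $a$, which has a test family with response $F_L$, and:*

*(i) $\|R^le_s\|_2\le(2a/\sqrt\Delta)^l$ for all $s$ whenever $2l\le L$;*

*(ii) $\|A_\Delta F_L-\tilde A_\Delta\|_K\to0$ as $L\to\infty$;*

*(iii) $A_\Delta\to1-y$ and $\tilde A_\Delta\to1$ coefficientwise as $\Delta\to\infty$.*

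*Proof.* *The field.* Let $G$ be the symmetric group on $\{1,\dots,m\}$, and fix a $k$-subset $s_0$. Let $\Sigma=\{g:gs_0\cap s_0=\emptyset\}$. Define $\rho_0=-a\mathbf 1_\Sigma/|\Sigma|$ and $d_y(g)=D_y(s_0,gs_0)$. The matrix $\rho_0(g_1^{-1}g_2)$ is the tensor product of $R_0$ with an averaging projection, so its spectrum lies in $K$. The matrix $d_y(g_1^{-1}g_2)=D_y(g_1s_0,g_2s_0)$ is positive semidefinite.

Let $\Phi=G_1*\dots*G_\Delta$ be the free product of $\Delta$ copies of $G$. Free products of finite groups are residually finite [Gru57]. Hence $\Phi$ has a finite quotient $Q$ in which no nontrivial reduced word of length at most $L$ becomes trivial.

Let $\mathcal E$ be the disjoint union of the coset spaces $Q/G_i$. The sites are the pairs $(u,x)\in Q\times G^{\mathcal E}$. An element $g\in G_i$ acts on a site by multiplying both $u$ and the single coordinate $x_{uG_i}$ on the right by $g$. The coset $uG_i$ is unchanged, so this is a free action of $G_i$. Together these actions define an action of $\Phi$. Put

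$$Re_s=\frac1\Delta\sum_{i=1}^\Delta\sum_{g\in G_i}\rho_0(g)\,e_{sg}. \tag{9}$$

For each $i$, the inner sum defines a direct sum of copies of the matrix $\rho_0(g_1^{-1}g_2)$. So $R$ lies in $\mathcal F(a,r)$ and has the stated degree and row sums.

Let $R_\infty$ be the operator (9) on $\ell^2(\Phi)$. Schur's test with the function $\Delta^{-|g|/2}$, where $|g|$ is reduced length, gives $\|R_\infty\|\le2a/\sqrt\Delta<1$. For $2l\le L$ we have $(R^{2l})_{ss}=R_\infty^{2l}(1,1)$, which proves (i).

*The test family.* Define

$$C_y\big((u,x),(\tilde u,\tilde x)\big)=\prod_{e\in\mathcal E}d_y(x_e^{-1}\tilde x_e).$$

This is positive semidefinite with unit diagonal, and its entries have weight at most one. For $g\in\Phi$, the value $C_y(s,sg)$ is independent of $s$, since changing $s$ only permutes the factors. Consequently, for every function $\phi$ on $K$,

$$(C_y\phi(R))_{ss}=\frac1n\operatorname{tr}(C_y\phi(R))=\int\phi\,d\nu_{y,L},$$

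where $\nu_{y,L}$ is a probability measure on $K$. Thus $C_y$ is a test family.

A reduced word $g=g_1\cdots g_j$ with $j\le L$ alters $j$ distinct coordinates. Indeed, suppose two of its letters altered the same coordinate. Both would belong to one $G_i$, and the nonempty subword between them would lie in $G_i$ in the quotient $Q$. This contradicts the choice of $Q$. Therefore

$$C_y(s,sg)=\varphi_y(g)\equiv d_y(g_1)\cdots d_y(g_j).$$

For $l\le L$, the $l$-th moment of $\nu_{y,L}$ is thus $\sum_gR_\infty^l(1,g)\varphi_y(g)$, which does not depend on $L$. By the Weierstrass theorem, $\nu_{y,L}$ converges to a probability measure $\nu_y$ on $K$, and $F_L(y)\to\int f\,d\nu_y$ uniformly in $y$.

*The response.* Let

$$\Gamma_z(g)=(z-R_\infty)^{-1}(1,g),\qquad\Lambda_z(y)=\sum_{g\in G_1\setminus\{1\}}\Gamma_z(g)\,d_y(g).$$

For large real $z$, all walk-sums converge absolutely, and

$$\int\frac{d\nu_y(\lambda)}{z-\lambda}=\sum_{g\in\Phi}\Gamma_z(g)\varphi_y(g).$$

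A walk from $1$ to $g_1\cdots g_j$ visits every prefix of that word. Cutting the walk at its first visits to these prefixes gives $\Gamma_z(g_1\cdots g_j)=\Gamma_z(1)\prod_i\big(\Gamma_z(g_i)/\Gamma_z(1)\big)$. A reduced word of length $j\ge1$ has $\Delta(\Delta-1)^{j-1}$ possible sequences of factors. Summing the geometric series over $j$ yields

$$\big(\Gamma_z(1)-(\Delta-1)\Lambda_z(y)\big)\int\frac{d\nu_y(\lambda)}{z-\lambda}=\Gamma_z(1)\big(\Gamma_z(1)+\Lambda_z(y)\big).$$

Both sides are analytic for $z>\max(r,2a/\sqrt\Delta)$, so the identity holds at $z=1$. At that point let $A_\Delta$ be the first factor on the left, and let $\tilde A_\Delta$ be the right side. Both are affine in $y$, and (ii) follows.

Finally let $\Delta\to\infty$, so that $\Gamma_1(1)\to1$. For $g\in G_1\setminus\{1\}$ we have $R_\infty^2(1,g)=O(\Delta^{-2})$, because both steps must lie in $G_1$. The higher powers sum to $O(\Delta^{-3/2})$ in norm. Hence $\Delta\Gamma_1(g)\to\rho_0(g)$, and by (6), $\Delta\Lambda_1(y)\to\sum_g\rho_0(g)d_y(g)=y$. This proves (iii). □

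³ The functions $\varphi_y$ in the proof are Bożejko's free products of positive definite functions [Boz86]. The finite approximations are modelled on the homology covers of [AGS12].

## 4 Estimation of Non-Walk-Summable GMRFs

We first sample reweighted walk-sums. We then use the fields of Section 3 to show that no estimator has a better worst-case rate.

### 4.1 Markov Chain Algorithm

The algorithm is the von Neumann-Ulam scheme applied to a polynomial, as in [MS24], with a Perron scaling.

**Proposition 4** *For every field in $\mathcal F(a,r)$, nonzero polynomial $q$ and $N\ge1$, there is an $N$-probe estimator with error at most $\big(\|f-q\|_K^2+\|q\|_a^2/N\big)^{1/2}$.*

*Proof.* Perron vectors of the connected components give a positive vector $\omega$ with $\bar R\omega\le a\omega$. Consider the chain which moves from $s$ to $t$ with probability $\bar R_{st}\omega_t/(a\omega_s)$ and is killed with the remaining probability.

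Draw $l$ with probability $|c_l|a^l/\|q\|_a$, and run the chain from $s$ for $l$ steps. If it is killed, set $X_s=0$. If it follows the walk $w$ and ends at $t$, set

$$X_s=\|q\|_a\operatorname{sgn}(c_l\rho(w))\,\frac{\omega_s}{\omega_t}\,h_t .$$

This outcome has probability $|c_l\rho(w)|\,\omega_t/(\|q\|_a\omega_s)$. Hence $EX_s=(q(R)h)_s$, and by the symmetry of $\bar R$,

$$\sum_sEX_s^2=\|q\|_a\sum_l|c_l|\sum_th_t^2\,\frac{(\bar R^l\omega)_t}{\omega_t}\le\|q\|_a^2\|h\|_2^2 .$$

Let $\hat\mu_s$ be the average of $N$ independent copies of $X_s$. The bias vector has norm at most $\|f-q\|_K\|h\|_2$, and the result follows. □

When the absolute row sums are at most $a$, one may take $\omega$ constant, so no global preprocessing is needed. With the polynomials of Proposition 1, each walk has $O(\log^2(1/\varepsilon))$ steps.

### 4.2 Arbitrary Local Algorithms

**Lemma 3** *Let $R$ have a test family with response $F$ and entries of degree at most $D$. Suppose each column of $P$ can be written as $u+v$ with $\|u\|_1\le M_0$ and $\|v\|_2\le\varepsilon$. If $R$ has an $N$-probe estimator with error at most $\varepsilon$, then some polynomial $q$ of degree at most $D$ satisfies*

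$$\|F-q\|_K\le2\varepsilon,\qquad\|q\|_a\le M\equiv M_0+3\varepsilon\sqrt N .$$

*Proof.* Fix a probability measure $\nu$ on $K$. Draw $h$ from the centered Gaussian distribution with covariance

$$C=\tfrac12I+\tfrac12\int C_y\,d\nu(y).$$

Then $E\|h\|_2^2=n$. So there are a site $s$ and a value of the estimator's random seed for which $E(\hat\mu_s-\mu_s)^2\le\varepsilon^2$. Fix both.

We next remove adaptivity by a standard argument for Gaussian priors [TWW88]. For each set $S$ of at most $N$ sites, write $\mu_s=\beta_S'h+\xi_S$, where $\beta_S$ is supported on $S$ and $\xi_S$ is centered and independent of $h_S$. The event that the procedure reads exactly $S$ is determined by $h_S$, and so is its output on that event. The mean-square error is therefore at least $\sum_S\Pr(S)\,E\xi_S^2$. Hence some vector $\beta$ with at most $N$ nonzero entries satisfies

$$(Pe_s-\beta)'C(Pe_s-\beta)\le\varepsilon^2 . \tag{10}$$

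The identity part of $C$ gives $\|Pe_s-\beta\|_2\le\sqrt2\,\varepsilon$. Applying Cauchy-Schwarz on the support of $\beta$,

$$\|\beta\|_1\le\|u\|_1+\sqrt N\,\|\beta-u\|_2\le M .$$

So $q(y)=\sum_t\beta_tC_y(s,t)$ has weight at most $M$ and degree at most $D$. Since $C_y(s,s)=1$, Cauchy-Schwarz for the form $C_y$ gives

$$(F(y)-q(y))^2=\big(e_s'C_y(Pe_s-\beta)\big)^2\le(Pe_s-\beta)'C_y(Pe_s-\beta).$$

By (10), $\int(F-q)^2\,d\nu\le2\varepsilon^2$.

Such a $q$ exists for every $\nu$. The polynomials of weight at most $M$ and degree at most $D$ form a compact convex set, as do the probability measures on $K$ in the weak topology. The integral is continuous, convex in $q$ and affine in $\nu$. The minimax theorem [Sio58] therefore provides one $q$ that works for all $\nu$. Taking $\nu$ to be a point mass gives $\|F-q\|_K\le\sqrt2\,\varepsilon$. □

We can now prove the main result.

**Proposition 5** *For $0<r<\min(1,a)$ and all sufficiently small $\varepsilon$,*

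$$\frac{(W(3\varepsilon)-1)^2}{9\varepsilon^2}\le N(\varepsilon)\le1+\frac{2\,W(\varepsilon/2)^2}{\varepsilon^2}. \tag{11}$$

*Consequently $N(\varepsilon)$ has the order stated in (2).*

*Proof.* For the upper bound, choose $q$ with $\|f-q\|_K\le\varepsilon/2$ and $\|q\|_a^2\le\frac32W(\varepsilon/2)^2$. Then apply Proposition 4.

For the lower bound, let $M=1+3\varepsilon\sqrt{N(\varepsilon)}$. Choose $r_1\in(0,r]$ with $r_1/a$ rational, and consider the Kneser powers in $\mathcal F(a,r_1)\subset\mathcal F(a,r)$. We have $Pe_s=e_s+PRe_s$ and $\|Re_s\|_2=a/\sqrt{Bd}$. So Lemma 3 applies with $M_0=1$ once $B$ is large. The Bernstein polynomials $f_B$ converge uniformly to $f$. We thus obtain $q$ with $\|q\|_a\le M$ and $|f-q|\le\frac52\varepsilon$ on $[-a,r_1]$.

On $[0,r]$, the derivative of $f-q$ has modulus at most $(1-r)^{-2}+M\sup_llr^{l-1}a^{-l}$. This bound is finite and independent of $r_1$. Taking $r_1$ close enough to $r$ gives $\|f-q\|_K\le3\varepsilon$. Hence $W(3\varepsilon)\le M$, which proves (11). Proposition 1 now gives (2). □

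**Corollary 5.1** *Let $a>1$. For every small $\varepsilon$ there is a field in $\mathcal F(a,r)$ such that any matrix within $\varepsilon$ of $P$ in operator norm has a row with at least $c\,\varepsilon^{-\gamma}\log(1/\varepsilon)$ nonzero entries. Here $c>0$ depends only on $a$ and $r$.*

*Proof.* Multiplication by a matrix with at most $N$ nonzero entries per row is an $N$-probe estimator. □

### 4.3 Estimation of Sparse GMRFs

The proof of Proposition 5 places no limit on size or degree. Either can be restricted at an arbitrarily small loss in the exponent.

**Proposition 6** *Let $0<r<1<a$ and $\gamma_0<\gamma$. There is a constant $C=C(a,r,\gamma_0)$ such that, for every small $\varepsilon$, error $\varepsilon$ requires more than $\varepsilon^{-\gamma_0}$ probes on each of the following:*

*(i) some field in $\mathcal F(a,r)$ with at most $\varepsilon^{-C}$ sites and degree at most $C\log(1/\varepsilon)$;*

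*(ii) some field in $\mathcal F(a,r)$ of degree at most $C$.*

*Proof.* We may assume $\gamma_0>2$. Since $\gamma$ is continuous in $r$, we may decrease $r$ slightly so that $r/a$ is rational. Suppose that $\varepsilon^{-\gamma_0}$ probes suffice on the fields chosen below, for arbitrarily small $\varepsilon$.

Since $\tau(1)=2/\gamma$, there is an interval $H=[1-\delta,1+\delta]\subset(r,a)$ on which $\tau\gamma_0/2<1$. For polynomials $g$ depending on $\varepsilon$, Lemma 1 shows that

$$\|g\|_K=O(\varepsilon\log(1/\varepsilon)),\ \ \|g\|_a=O(\varepsilon^{1-\gamma_0/2})\quad\Longrightarrow\quad\max_H|g|\to0 . \tag{12}$$

Fix $\eta>0$ with $\eta\log a<\gamma_0/2-1$. Put $\theta=e^{-2/\eta}$ and $l=\lceil\eta\log(1/\varepsilon)\rceil$, so that $\theta^l\le\varepsilon^2$. Write

$$Pe_s=\sum_{j<l}R^je_s+PR^le_s .$$

When the absolute row sums are $a$, the first part has $\ell_1$-norm at most $la^l=O(\varepsilon^{1-\gamma_0/2})$. If $\|R^le_s\|_2\le2\varepsilon^2$ for all $s$, the second part has $\ell_2$-norm at most $\varepsilon$. Lemma 3 then supplies $q$ with

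$$\|F-q\|_K\le2\varepsilon,\qquad\|q\|_a=O(\varepsilon^{1-\gamma_0/2}). \tag{13}$$

*(i)* Take the Kneser power with $B=\lceil C_0\log(1/\varepsilon)\rceil$. For large $C_0$, (8) gives $\|R^le_s\|_2\le2\varepsilon^2$. So (13) holds with $F=f_B$ and $\deg q\le B$. Using (7), put

$$g=1-\mathcal Lq=\mathcal L(f_B-q).$$

Markov's inequality [BE95] says that differentiating a polynomial of degree at most $B$ multiplies its norm on $K$ by at most $2B^2/(a+r)$. Hence $\|g\|_K=O(B\varepsilon)$. Differentiation multiplies the weight by at most $B/a$, so $\|g\|_a=O(1+\|q\|_a)$. By (12), $\mathcal Lq\ge1/2$ on $H$ for small $\varepsilon$.

Define

$$\Xi(y)=\int_1^y\frac{1-\lambda}{(\lambda+a)(\lambda-r)}\,d\lambda,\qquad\text{so that}\qquad\frac d{dy}\big(qe^{B\Xi}\big)=\frac{Be^{B\Xi}\,\mathcal Lq}{(y+a)(y-r)} .$$

On $H$, the smooth function $\Xi$ has its strict maximum $\Xi(1)=0$. The integral of the right side over $H$ is therefore at least a constant times $\sqrt B$. The integral of the left side is at most $2\|q\|_ae^{-cB}$, where $c=-\max\Xi(1\pm\delta)>0$ does not depend on $C_0$. Hence $\|q\|_a\ge\varepsilon^{-cC_0}$ for small $\varepsilon$. This contradicts (13) when $cC_0>\gamma_0/2-1$.

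*(ii)* By Proposition 3(iii), we can fix $\Delta$ so large that $2a/\sqrt\Delta\le\theta$ and $A_\Delta$ has a zero $y_0\in H$ with $\tilde A_\Delta(y_0)\ge1/2$. For each $\varepsilon$, choose $L\ge2l$ with $\|A_\Delta F_L-\tilde A_\Delta\|_K\le\varepsilon$. By Proposition 3(i), (13) holds with $F=F_L$. The polynomial $g=\tilde A_\Delta-A_\Delta q$ then satisfies the hypotheses of (12). But $g(y_0)\ge1/2$, a contradiction. □

## 5 Conclusion

We have determined, up to constant factors, the worst-case number of probes needed to estimate the means in each class $\mathcal F(a,r)$. Johnson's Markov chain proposal has the optimal rate on the walk-summable classes. After reweighting walks by their length, it has the optimal rate on all of them. Walk-summability cannot be relaxed to any larger bound on $\varrho(\bar R)$ without cost: the boundary $a=1$ costs two logarithmic factors, and every $a>1$ costs a power of $1/\varepsilon$.

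Three questions remain open here. First, Proposition 6 shows that the exponent for bounded degree tends to $\gamma$ as the bound grows, but it does not give the exponent for a fixed degree. Second, our extremal fields have the eigenvalue $-a$. The upper bound of course applies under the stronger hypothesis $\varrho(R)\le r$, where the Gauss-Jacobi iteration converges, but our lower bound does not. Third, variances do not depend on $h$, so their cost must be measured in queries to $R$, and the corresponding exponent may differ.

## References

[AGS12] G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 22:22–36, 2012.

[AKP19] A. Andoni, R. Krauthgamer, and Y. Pogrow. On solving linear systems in sublinear time. *Innovations in Theoretical Computer Science*, 2019. arXiv:1809.02995.

[BE95] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.

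[Boz86] M. Bożejko. Positive definite functions on the free group and the noncommutative Riesz product. *Bollettino della Unione Matematica Italiana A (6)*, 5:13–21, 1986.

[CJW08] V. Chandrasekaran, J.K. Johnson, and A.S. Willsky. Estimation in Gaussian graphical models using tractable subgraphs: a walk-sum analysis. *IEEE Transactions on Signal Processing*, 56, 2008.

[FL50] G.E. Forsythe and R.A. Leibler. Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation*, 4:127–129, 1950.

[FLP25] W. Feng, Z. Li, and P. Peng. Sublinear-time algorithms for diagonally dominant systems and applications to the Friedkin-Johnsen model. arXiv:2509.13112, 2025.

[GCTJ16] P.-L. Giscard, Z. Choo, S.J. Thwaite, and D. Jaksch. Exact inference on Gaussian graphical models of arbitrary topology using path-sums. *Journal of Machine Learning Research*, 17, 2016.

[Gru57] K.W. Gruenberg. Residual properties of infinite soluble groups. *Proceedings of the London Mathematical Society (3)*, 7:29–62, 1957.

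[JBD09] J.K. Johnson, D. Bickson, and D. Dolev. Fixing convergence of Gaussian belief propagation. *IEEE International Symposium on Information Theory*, 2009.

[JML13] H. Ji, M. Mascagni, and Y. Li. Convergence analysis of Markov chain Monte Carlo linear solvers using Ulam-von Neumann algorithm. *SIAM Journal on Numerical Analysis*, 51:2107–2122, 2013.

[Joh02] J.K. Johnson. Walk-summable Gauss-Markov random fields. Technical note, MIT, February 2002 (corrected 2005).

[KWY25] T.C. Kwok, Z. Wei, and M. Yang. On solving asymmetric diagonally dominant linear systems in sublinear time. arXiv:2509.13891, 2025.

[Lov79] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25:1–7, 1979.

[MJW06] D.M. Malioutov, J.K. Johnson, and A.S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7:2031–2064, 2006.

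[MS24] A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. *ACM Symposium on Theory of Computing*, 2024. arXiv:2311.06999.

[PSW17] Y. Polyanskiy, A.T. Suresh, and Y. Wu. Sample complexity of population recovery. *Conference on Learning Theory*, 2017.

[Sab91] K.K. Sabelfeld. *Monte Carlo Methods in Boundary Value Problems.* Springer, 1991.

[Sio58] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

[Ste93] E.M. Stein. *Harmonic Analysis.* Princeton University Press, 1993.

[TWW88] J.F. Traub, G.W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity.* Academic Press, 1988.

[WW23] J. Weare and R.J. Webber. Randomly sparsified Richardson iteration: a dimension-independent sparse linear solver. arXiv:2309.17270, 2023.
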